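# Bounding the Information Loss in Community Sensing with One Random Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Community Sensing Influence Limiter of Radanovic and Faltings has two main guarantees. It bounds the expected myopic damage caused by any sensor. It also bounds the expected information lost from a sensor whose scores are independent over time, with positive means and with variances below their means. We give a short proof of the second guarantee, which accounts for most of the original analysis. We replace the algorithm's coin flips by one random threshold, after which the proof needs one tail estimate and one geometric series. The argument covers every initial reputation, improves the constants, and avoids an indexing error in the original proof.

**Keywords:** Reputation Systems; Information Loss; Random Thresholds

## 1. INTRODUCTION

A center that builds a pollution map from privately owned sensors must decide which reports to use. Accepting all of them exposes the map to manipulation, while rejecting too many wastes the work of honest participants.

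Radanovic and Faltings [8] balance these risks with the *Community Sensing Influence Limiter* (CSIL), which accepts each report with a probability that grows with the sender's reputation. Their Limited Damage theorem [8, Theorem 2] has a short telescoping proof. Their main technical result, Bounded Information Loss [8, Theorem 3], takes considerably more work.

Our contribution is a simpler proof of the latter theorem, under the same independence, mean and variance assumptions. In expectation, CSIL discards as many reports as a rule that compares the reputation with a random threshold drawn once. The probability of lying below a fixed threshold decays geometrically after an initial delay. The two terms of the theorem come from the sum of this geometric series and from the average delay. For completeness, we also include the damage bound.

## 2. PRELIMINARIES

### 2.1 Scores and Reputations

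Both guarantees concern a single sensor, so we omit the sensor index. In period $t=1,\dots,T$, the sensor receives a score $x_t\in[-1,1]$. The score measures how much its report would improve the map, and it is computed whether or not the report is used.

CSIL starts from reputation $\rho_1=\rho_0>0$. In period $t$, it accepts the report with probability $\rho_t/(1+\rho_t)$ and then sets
$$\rho_{t+1}=\rho_t\left(1+\tfrac12x_t\right).$$

### 2.2 Myopic Impact and Information Loss

The *expected myopic impact* in period $t$, averaged over the algorithm's coin flip, is $\bar\Delta_t=\frac{\rho_t}{1+\rho_t}\,x_t$. The *expected information loss* is
$$L=\sum_{t=1}^T\bigl(\mathbb E(x_t)-\mathbb E(\bar\Delta_t)\bigr)=\sum_{t=1}^T\mathbb E\left(\frac{x_t}{1+\rho_t}\right).$$

Let $g_t=\ln(1+\frac12x_t)$ take values in $[g_{min,t},g_{max,t}]\subseteq[\ln\frac12,\ln\frac32]$. We write
$$S_t=\sum_{\tau=1}^t g_\tau,\qquad H_t=\mathbb E(S_t),\qquad V_t=\sum_{\tau=1}^t(g_{max,\tau}-g_{min,\tau})^2,$$
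so that $\rho_{t+1}=\rho_0e^{S_t}$. The parameters used in [8] are
$$z=\max_{1\le t\le T}\mathbb E(x_t),\qquad h=\min_{1\le t\le T}\frac{H_t}{t},\qquad d=\min_{1\le t\le T}\frac{H_t^2}{tV_t},$$
where a quotient with $V_t=0$ is read as $+\infty$.

### 2.3 Standard Inequalities

We use $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$ [1, Lemma 1]. We also use Hoeffding's lemma [4]: if a random variable $g$ lies in an interval of length $R$, then for all real $\lambda$,
$$\ln\mathbb E(e^{-\lambda g})\le-\lambda\,\mathbb E(g)+\lambda^2R^2/8.\tag{1}$$
This follows from Taylor's formula, because the second derivative of the left side is the variance of a distribution on that interval, and hence at most $R^2/4$.

## 3. RELATED WORK

Influence limiters originate with Resnick and Sami [9], who designed them for recommender systems. CSIL [8] is a randomized variant for sensing; see [7] for the wider setting and [2] for a later use. Its update is that of the Prod algorithm [1] with one weight held fixed, as in $(\mathcal A,\mathcal B)$-Prod [10]. Gaillard, Stoltz and van Erven [3] obtain constant regret on stochastic losses for another version of Prod, whose update differs from that of CSIL.

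The random threshold is a known device in online learning. Drawing a perturbation once, rather than in every period, appears in the work of Kalai and Vempala [5]. It is also well known that exponential weights on two actions amount to thresholding with logistic noise (e.g., [6]). What we add is the use of this representation to count discarded reports. The short check that $h>0$ and $d>h^2/2$ follows [8].

### 3.1 Current Approach

The only earlier argument for the information loss bound that we know of is that of [8]. It introduces a moving level $\rho_0e^{H_t/2}$ and applies Markov's inequality to the acceptance probability at that level. It then uses Hoeffding's inequality to estimate the chance that the reputation exceeds the level. Multiplying the two estimates produces two series. One is geometric, and the other is compared with an integral.

That argument treats $\ln(\rho_t/\rho_0)$ as $S_t$, although it equals $S_{t-1}$. For $t=1$, it thus assigns positive probability to the impossible event $\rho_1\ge\rho_0e^{H_1/2}$. Shifting the index repairs the step but adds $z/(1+\rho_0)$ to the bound. The second series then starts at $t=0$, and $\sum_{t\ge0}(1+\rho_0e^{th/2})^{-1}$ exceeds the integral that was meant to bound it. The proof below establishes the bound as originally stated, with no moving level and no second series.

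## 4. RANDOM THRESHOLDING

Let $\Theta>0$ be a random variable, independent of the scores, with
$$\Pr(\Theta>r)=\frac1{1+r}\qquad(r\ge0).$$
A reputation $\rho$ lies below $\Theta$ with exactly the probability that CSIL discards a report at that reputation. If the scores are independent, then $x_t$ is independent of $\rho_t$, and therefore
$$L=\sum_{t=1}^T\mathbb E(x_t)\Pr(\rho_t<\Theta)\le z\sum_{t=0}^{T-1}\Pr(\rho_{t+1}<\Theta).\tag{2}$$
Bounding the loss thus reduces to counting the periods spent below a threshold that does not move.

### 4.1 Theoretical Analysis

We begin with the damage bound. Its proof is the telescoping argument of [8], phrased in terms of concavity.

**THEOREM 1.** *(Limited Damage) For every $\rho_0>0$ and every sequence of scores in $[-1,1]$,*
$$\sum_{t=1}^T\bar\Delta_t>-2\ln(1+\rho_0)>-2\rho_0.$$

**PROOF.** By concavity of the logarithm,
$$\tfrac12\bar\Delta_t=\frac{\rho_{t+1}-\rho_t}{1+\rho_t}\ge\ln(1+\rho_{t+1})-\ln(1+\rho_t).$$
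Sum over $t$ and use $\rho_{T+1}>0$. □

We now turn to the main result. The rightmost expression in (3) is the bound of [8, Theorem 3].

**THEOREM 2.** *(Bounded Information Loss) Suppose that the scores $x_1,\dots,x_T$ are independent,¹ and that $\mathbb E(x_t)>0$ and $\mathrm{Var}(x_t)<\mathbb E(x_t)$ for all $t$. Then $0<z\le1$, $h\ge\min_t\mathbb E(g_t)>0$ and $d>h^2/2$. Moreover, for every $\rho_0>0$, with $b=\ln\frac{\rho_0+1}{\rho_0}$,*
$$L\le z\left[\frac1{e^{7d/8}-1}+\frac{8b}{7h}+\frac2{1+\rho_0}\right]<z\left[\frac{e^{-d/2}}{1-e^{-d/2}}+\frac{2b}{h}\right].\tag{3}$$

¹ In [8], measurements are independent across periods and the sensor's strategy ignores its reputation. The proof given there uses these assumptions as independence of the scores.

**PROOF.** We have $\mathbb E(x_t^2)<\mathbb E(x_t)+\mathbb E(x_t)^2\le2\,\mathbb E(x_t)$, so $\mathbb E(g_t)\ge\frac12\mathbb E(x_t)-\frac14\mathbb E(x_t^2)>0$. Together with $V_t\le t(\ln3)^2<2t$, this gives the claims about the parameters. If $d=\infty$, run the argument below with an arbitrary finite $d$ and let $d\to\infty$ in the first inequality of (3).

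*Fixed threshold.* Fix a value $\theta$ of $\Theta$, and define its height and its delay by
$$u=\max\{0,\ln(\theta/\rho_0)\},\qquad m=\left\lceil\frac{8u}{7h}\right\rceil.$$
For $1\le t<T$, put $\lambda=dt/H_t$. The definitions of $h$ and $d$ give $\lambda\le d/h$ and $\lambda^2V_t\le dt$. Since $\rho_{t+1}<\theta$ implies $S_t<u$, independence and (1) yield
$$\Pr(\rho_{t+1}<\theta)\le\mathbb E\bigl(e^{\lambda(u-S_t)}\bigr)\le e^{du/h-dt+dt/8}\le e^{-\frac{7d}{8}(t-m)}.$$
Hence the terms with $t>m$ in $\sum_{t=0}^{T-1}\Pr(\rho_{t+1}<\theta)$ add up to at most $1/(e^{7d/8}-1)$. The other terms contribute at most $m+1\le\frac{8u}{7h}+2$. If $\theta\le\rho_0$, they contribute nothing, because then $m=0$ and $\rho_1\ge\theta$. Thus
$$\sum_{t=0}^{T-1}\Pr(\rho_{t+1}<\theta)\le\frac1{e^{7d/8}-1}+\frac{8u}{7h}+2\cdot\mathbf 1\{\theta>\rho_0\}.$$

*Averaging.* Taking the expectation over $\theta=\Theta$, we have
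$$\mathbb E(u)=\int_{\rho_0}^\infty\frac{\Pr(\Theta>r)}{r}\,\mathrm dr=b,\qquad\Pr(\Theta>\rho_0)=\frac1{1+\rho_0}.$$
By (2), this proves the first inequality of (3). For the second, note that $\frac1{1+\rho_0}\le-\ln\bigl(1-\frac1{1+\rho_0}\bigr)=b$ and $h\le\ln\frac32<\frac37$. Therefore $\frac2{1+\rho_0}<\frac{6b}{7h}$, while $\frac1{e^{7d/8}-1}\le\frac1{e^{d/2}-1}=\frac{e^{-d/2}}{1-e^{-d/2}}$. □

The proof also explains the form of the bound. On a logarithmic scale, $b$ is the mean distance that the reputation must climb to reach the threshold, and $h$ is a lower bound on its average speed. The term involving $d$ pays for random fluctuations.

The coefficient $8/7$ cannot be replaced by a constant below $1$. If every score equals $z$, we may take $d=\infty$, and as $T\to\infty$ the loss tends to
$$z\sum_{t\ge0}\frac1{1+\rho_0e^{th}}\ge z\int_0^\infty\frac{\mathrm dt}{1+\rho_0e^{th}}=\frac{zb}{h}.$$
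As $\rho_0\to0$, this grows without bound, whereas the term $2/(1+\rho_0)$ stays below $2$.

## 5. NUMERICAL EVALUATION

For their air pollution testbed, Radanovic and Faltings take $\rho_0=0.1$ and estimate $z\approx0.002$, $h\approx0.001$ and $d\approx0.005$ [8, Section 5.4]. Their bound is then $10.39$ score units per honest sensor. With the same estimates, the first bound in (3) is approximately $0.456+5.481+0.004\approx5.94$.

## 6. CONCLUSION

We have proved the information loss guarantee of CSIL by counting the time that a reputation spends below a fixed threshold and then averaging over the threshold. For independent scores that satisfy the original mean and variance conditions, this gives the published bound for every sensing time and every initial reputation. It also lowers the coefficient of the logarithmic term from $2$ to $8/7$, at an additive cost of less than $2z$.

## REFERENCES

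[1] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[2] D. Chatzopoulos, S. Gujar, B. Faltings, and P. Hui. Privacy preserving and cost optimal mobile crowdsensing using smart contracts on blockchain. arXiv:1808.04056, 2018.

[3] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *Proceedings of the 27th Conference on Learning Theory*, 2014.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[6] S. R. Putta and A. Shetty. Exponential weights on the hypercube in polynomial time. arXiv:1806.04594, 2018.

[7] G. Radanovic. *Elicitation and Aggregation of Crowd Information*. PhD thesis no. 7242, EPFL, 2016.

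[8] G. Radanovic and B. Faltings. Limiting the influence of low quality information in community sensing. In *Proceedings of the 15th International Conference on Autonomous Agents and Multiagent Systems*, 2016.

[9] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *Proceedings of the 2007 ACM Conference on Recommender Systems*, 2007.

[10] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *Advances in Neural Information Processing Systems 27*, 2014.
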